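# Self-Directed Learning of Convex Bipartitions with ω + 3 Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a learner that predicts the node labels of a known graph $G$ in an order of its own choosing, given that the labels form two geodesically convex clusters. Sokolov, Thiessen, Akhmejanova, Vitale, and Orabona gave a polynomial-time algorithm with at most $3(h(G)+1)^4\ln n$ mistakes, where $n$ is the number of nodes and $h(G)$ is the Hadwiger number. We give a deterministic $O(n^4)$-time algorithm with at most $\omega(G)+3$ mistakes, where $\omega(G)\le h(G)$ is the clique number. The bound is exactly optimal: for every $\omega\ge2$, we construct a graph of clique number $\omega$ on which every deterministic learner can be forced to make $\omega+3$ mistakes. This determines the worst-case mistake complexity in terms of the clique number and disproves the value $\omega+1$ suggested by Sokolov et al.

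## 1. Introduction

We consider binary classification of the nodes of a graph $G=(V,E)$ in the self-directed model of Goldman and Sloan (1994). The learner knows the graph. It repeatedly picks a new node, guesses its label, and is told the correct one. It pays only for wrong guesses.

Sokolov et al. (2025) introduced this problem under the assumption that both clusters are convex, so that shortest paths between equally labeled nodes never leave their cluster. Their main theorem states that their algorithm Good4 runs in polynomial time and makes at most $3(h(G)+1)^4\ln n$ mistakes. This bound can be vacuous even on sparse graphs. For instance, subdividing every edge of $K_r$ twice gives a triangle-free graph with $h(G)\ge\sqrt n$.

They asked whether the clique number $\omega(G)$ can replace $h(G)$. They suggested $\omega(G)+1$ as the optimal bound and doubted that it could be attained efficiently. We show that the optimal bound is $\omega(G)+3$ and that a simple greedy algorithm attains it.

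**Main contributions.**

1. We give an algorithm, Lookahead, that learns every convex bipartition with at most $\omega(G)+3$ mistakes in total time $O(n^4)$ (Theorem 6). It does not need to know $\omega(G)$.
2. For every $\omega\ge2$, we construct a graph of clique number $\omega$ that requires $\omega+3$ mistakes, regardless of running time (Theorem 9).
3. We obtain constant mistake bounds for families with unbounded Hadwiger number, including all triangle-free graphs and graphs of bounded degree (Section 3.2).

**Related work.** The closest work is Sokolov et al. (2025). Besides their general bound, they show that two mistakes suffice on bipartite graphs, by finding a cut-edge and comparing distances to its ends. Our algorithm starts in the same way. Such comparisons go back to Djoković (1973), and Glantz and Meyerhenke (2017) use them to list convex cuts. Thiessen and Gärtner (2021, 2022) study active and online learning of convex clusters. For self-directed learning of other classes, see Ben-David et al. (1997), Diakonikolas et al. (2023), and Devulapalli and Hanneke (2024).

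Our inference rules are an interval version of the shadow closure of Chepoi (1994, 2024). Bressan et al. (2025) combine shadow closure with 2-SAT to learn halfspaces defined by induced paths. Nair (2026) applies this method to geodesic halfspace separation in weakly bridged, pseudo-modular, and matroid basis graphs. Our links and twins are modeled on these 2-SAT constraints. Parts (a) and (b) of Lemma 4 are essentially known; see Nair (2026, Section 3.2). Lemma 5 resembles the simple descent property used there, but holds in every graph.

## 2. Preliminaries

Graphs are finite, simple, connected, and unweighted, with $n=|V|$ and distance function $d$. Labels are signs $s\in\{+,-\}$, identified with $\pm1$. A *cut-edge* of a labeling $y$ is an edge whose ends have different labels.

In each of $n$ trials, the learner selects a previously unselected node, predicts its label, and observes the true label. For a class $\mathcal H$ of labelings, $\mathrm M(A,\mathcal H)$ is the largest number of mistakes of algorithm $A$ over $y\in\mathcal H$. We write $\mathrm M(\mathcal H)$ for its minimum over deterministic algorithms.

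**Graph convexity.** The *interval* of $x$ and $z$ is
$$I(x,z)=\{w: d(x,w)+d(w,z)=d(x,z)\}.$$
A set is *convex* if it contains the interval of any two of its nodes. A labeling is a *convex bipartition*, or *halfspace*, if both label classes are convex. Equivalently, no shortest path contains two cut-edges. We often use that if $uv$ is an edge and $d(x,u)<d(x,v)$, then $u\in I(x,v)$.

**Clique number and Hadwiger number.** We write $\omega(G)$ and $h(G)$ for the largest order of a complete subgraph and of a complete minor, respectively. Thus $\omega(G)\le h(G)$.

## 3. Self-directed learning of convex bipartitions

This section presents the algorithm and its guarantee. All proofs are in the appendices.

The Halving algorithm (Littlestone, 1988) makes $O(h(G)\ln n)$ mistakes on halfspaces, as Sokolov et al. note. It works with the set of halfspaces consistent with the observations, and deciding whether that set is nonempty is NP-complete (Seiffarth et al., 2023). We use only two local inference rules.

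**Definition 1 (closure and states).** The *literal* $x^s$ is the statement that node $x$ has label $s$. A set $P$ of literals is *closed* if, for every sign $s$ and all nodes with $w\in I(x,z)$,

- **(R1)** $x^s,z^s\in P$ implies $w^s\in P$;
- **(R2)** $x^s,w^{-s}\in P$ implies $z^{-s}\in P$.

The *closure* of a set is its smallest closed superset, and $P+\ell$ denotes the closure of $P\cup\{\ell\}$. A *state* is a closed set containing at most one literal of each node. A node is *decided* in a state if one of its literals belongs to the state, and *free* otherwise.

The true literals of a halfspace form a closed set. Hence the closure of the observed literals is a state, and all its literals are true.

We write $\ell\to_P\ell'$ if $\ell'\in P+\ell$. This relation is reflexive and transitive, and it persists when $P$ grows. The set $P+\ell$ need not be a state.

**Definition 2 (twins, links, and loose cliques).** Let $P$ be a state.

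- Nodes $x,z$ are *twins* in $P$ if $P+x^s=P+z^s$ for both signs $s$.
- They are *linked* in $P$ if $x^s\to_P z^t$ and $z^{-t}\to_P x^{-s}$ for some signs $s,t$.
- A clique, possibly empty, is *loose* in $P$ if its nodes are free and no two distinct ones are linked.

Being linked is symmetric, and every node is linked to itself.

**Observation 3.** *Let $P\subseteq Q$ be states.*

*(a) Twins in $P$ are twins in $Q$. A clique that is loose in $Q$ is loose in $P$.*

*(b) In $P$, replacing a node by a twin changes neither whether it is free nor which nodes it is linked to.*

*(c) Let $x,z$ be unlinked in $P$, and let $c$ be decided in $P$. Then none of these three nodes lies in the interval of the other two. In particular, if two of them are adjacent, the third is equidistant from those two.*

A known cut-edge constrains all free nodes.

**Lemma 4.** *Let $P$ be a state and $uv$ an edge with $u^s,v^{-s}\in P$.*

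*(a) If $d(x,u)<d(x,v)$, then $x^s\in P$. Every free node is equidistant from $u$ and $v$.*

*(b) If $x$ is free and $x'\in I(x,u)$, then either $x'$ is a twin of $x$, or $u\in I(x',v)$ and $x'^s\in P$.*

*(c) Every free node has a twin with neighbors $a,b$ such that $a^+,b^-\in P$.*

A whole loose clique can be moved toward a cut-edge until it acquires a decided common neighbor.

**Lemma 5 (moving a clique).** *Let $P,u,v,s$ be as in Lemma 4, and let $K\ne\emptyset$ be a loose clique in $P$. One can replace each node of $K$ by a twin to obtain a loose clique $K'$ of the same size with a common neighbor $c$ such that*
$$c^s\in P,\qquad u\in I(c,v),\qquad c\in I(x,u)\ \text{ for all }x\in K\cup K'.$$

The algorithm first finds a cut-edge. It then repeatedly selects the literal with the most consequences and predicts that this literal is false.

> **Algorithm 1: Lookahead**
>
> **Step 1: find a cut-edge.** Select nodes in breadth-first order. Predict $+$ for the first node. For subsequent nodes, predict the observed label of the first node, until such a prediction is wrong. Stop if no node is left. Otherwise, let $P$ be the closure of the observed literals.
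>
> **Step 2: decide all nodes.** While some node is free in $P$:
> 1. Among the literals $z^s$ of free nodes, choose one maximizing $|P+z^s|$.
> 2. Select $z$, predict $-s$, and observe $y(z)$.
> 3. Replace $P$ by $P+z^{y(z)}$.
>
> **Step 3: predict the inferred labels.** Select the remaining nodes and predict their labels from $P$.

**Theorem 6 (mistake upper bound).** *For every graph $G$ with class of convex bipartitions $\mathcal H$, Lookahead runs in total time $O(n^4)$ and*
$$\mathrm M(\mathrm{Lookahead},\mathcal H)\le\omega(G)+3.$$

**Correctness.** Step 1 makes at most two mistakes and Step 3 makes none. Suppose Step 2 errs on the nodes $z_1,\dots,z_m$, in this order, with true labels $s_1,\dots,s_m$. Let $Q_0$ be the state at the start of Step 2. Let $P_i$ and $Q_i=P_i+z_i^{s_i}$ be the states just before and just after the $i$-th of these mistakes. Then
$$Q_0\subseteq P_1\subseteq Q_1\subseteq\dots\subseteq P_m\subseteq Q_m.$$
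The greedy choice enters the analysis only through the following lemma.

**Lemma 7.** *Suppose $P_i+w^{s_i}=Q_i$ and $x$ is free in $Q_i$. Then $x^t\not\to_{P_i}w^{s_i}$ for both signs $t$, and $x,w$ are unlinked in $P_i$.*

We read the mistakes backward and build a clique. Every mistake adds a node, except possibly the first mistake of each sign.

**Lemma 8 (growing a clique).** *Suppose $s_j=s_i$ for some $j<i$. If $Q_i$ has a loose clique of size $r\ge0$, then $P_i$ has a loose clique of size $r+1$.*

This yields a loose clique of size at least $m-2$ in $Q_0$. Lemma 5 supplies one more node, so $m\le\omega(G)+1$.

### 3.1 Lower bounds

The complete graph $K_\omega$ requires $\omega$ mistakes, since all its labelings are convex. Other graphs require three more.

**Theorem 9 (mistake lower bound).** *For every $\omega\ge2$, there is a graph $G$ with $\omega(G)=\omega$ whose convex bipartitions $\mathcal H$ satisfy $\mathrm M(\mathcal H)\ge\omega+3$.*

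The construction hides an arbitrarily labeled clique of size $\omega-1$ at a leaf of a ternary tree of depth four. The adversary forces four mistakes before the learner reaches this clique. Most of the proof is spent on realizing these labelings as halfspaces without creating larger cliques.

**Corollary 10.** *For every $\omega\ge2$, the maximum of $\mathrm M(\mathcal H)$ over graphs of clique number $\omega$ is exactly $\omega+3$. One polynomial-time algorithm achieves this bound for all $\omega$.*

### 3.2 Bounds for specific graph families

*Triangle-free graphs.* Five mistakes suffice, and some triangle-free graphs require five. In comparison, two suffice on bipartite graphs.

*Sparse graphs.* Lookahead makes at most $\Delta+4$ mistakes on graphs of maximum degree $\Delta$, at most $t+4$ on graphs of treewidth $t$, and at most $7$ on planar graphs.

*Chordal and circular-arc graphs.* The $O(\omega(G)^4\ln n)$ bound of Sokolov et al. for these families becomes $\omega(G)+3$.

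## 4. Discussion

**Comparison with other learning models.** No bound in terms of the clique number alone holds in the online or active model. With an adversarial order, binary search forces $\Omega(\log n)$ mistakes on a path. An active learner must query every leaf of a star to certify that the labeling is constant.

**Open problems.** Our results concern two exactly convex clusters. Sokolov et al. also treat near-convex and multiclass labelings, and we do not extend Theorem 6 to those settings. It would be interesting to know whether $O(\omega(G)+M^*)$ mistakes suffice when $M^*$ labels are flipped. Our lower bound applies to deterministic learners, and we leave the exact randomized bound open.

## Appendix A. States and loose cliques

**Proof of Observation 3.** Part (a) holds because decided nodes and the relation $\to_P$ persist as the state grows. For (b), note that $x^s\in P$ exactly when $P+x^s=P$, so twins are free together. Links transfer between twins by transitivity.

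For (c), let $c^s\in P$. If $z\in I(x,c)$, then (R1) gives $x^s\to_P z^s$ and (R2) gives $z^{-s}\to_P x^{-s}$. This is a link. The case $x\in I(z,c)$ is symmetric. If $c\in I(x,z)$, then (R2) gives $x^{-s}\to_P z^s$ and $z^{-s}\to_P x^s$, again a link. ∎

**Proof of Lemma 4.** (a) We have $u\in I(v,x)$, so (R2) gives $x^s\in P$. The same argument applies with $u$ and $v$ exchanged.

(b) By (a),
$$d(x',v)\ge d(x,v)-d(x,x')=d(x,u)-d(x,x')=d(x',u).$$
If the inequality is strict, then $u\in I(x',v)$ and $x'^s\in P$. Otherwise $x'$ also lies in $I(x,v)$. Applying (R1) and (R2) with $u^s$ gives $x^s\to_P x'^s$ and $x'^{-s}\to_P x^{-s}$. Applying them with $v^{-s}$ gives the two converse implications. Thus $x$ and $x'$ are twins.

(c) Among the twins of the given node, choose $x$ closest to $u$. All these twins are free, so by (a) the node $x$ is also closest to $v$. The next node on a shortest path from $x$ to $u$ is not a twin of $x$. By (b), it is decided with sign $s$. Likewise, the next node toward $v$ is decided with sign $-s$. ∎

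**Proof of Lemma 5.** Write $K=\{x_1,\dots,x_r\}$. By Observation 3(c), all $x_j$ have the same distance $D$ from $u$. Choose an index $j$ and a decided node $c\in I(x_j,u)$ minimizing $t=d(x_j,c)$. Such a pair exists because $u$ is decided. Renumber so that $j=1$. Since $x_1$ is free, $t\ge1$ and $c$ is not a twin of $x_1$. Lemma 4(b) gives $c^s\in P$ and $u\in I(c,v)$.

Let $x_1'$ precede $c$ on a shortest path from $x_1$ to $c$. It lies in $I(x_1,u)$ and is free by the minimality of $t$. By Lemma 4(b), it is a twin of $x_1$.

Fix $j\ne1$. The nodes $x_j,x_1'$ are unlinked, and $x_1'$ is adjacent to the decided node $c$. Observation 3(c) gives
$$d(x_j,c)=d(x_j,x_1')\le 1+(t-1)=t.$$
Since $d(c,u)=D-t$ and $d(x_j,u)=D$, it follows that $d(x_j,c)=t$ and $c\in I(x_j,u)$. Let $x_j'$ precede $c$ on a shortest path from $x_j$ to $c$. As before, $x_j'$ is free and is a twin of $x_j$.

For every $j$, we now have $c\in I(x_j,u)\cap I(x_j',u)$. The nodes $x_j'$ are pairwise unlinked, hence distinct. If two were nonadjacent, their common neighbor $c$ would lie in their interval, contrary to Observation 3(c). So they form the required clique $K'$. ∎

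## Appendix B. Analysis of the algorithm

**Proof of Lemma 7.** If $x^t\to_{P_i}w^{s_i}$, then $P_i+x^t$ contains $Q_i\cup\{x^t\}$, which is larger than $Q_i$. Since $x$ is free in $P_i$, this contradicts the greedy choice of $z_i^{s_i}$.

A link between $x$ and $w$ includes either an implication $x^t\to_{P_i}w^{s_i}$ or an implication $w^{s_i}\to_{P_i}x^t$. We have excluded the first. The second would make $x$ decided in $Q_i$. ∎

**Proof of Lemma 8.** For $r=0$, take $\{z_i\}$. So let $K$ be a nonempty loose clique of size $r$ in $Q_i$. By symmetry, assume $s_i=s_j=+$.

The state $Q_0$ decides both ends of a cut-edge, namely the last node of Step 1 and its breadth-first parent. By Lemma 4(c), $z_i$ has a twin $z$ in $Q_0$ with neighbors $a,b$ such that $a^+,b^-\in Q_0$. Likewise, $z_j$ has a twin $z'$ in $Q_0$ with a neighbor $b'$ such that $b'^-\in Q_0$. By Observation 3(a),
$$P_i+z^+=Q_i,\qquad P_j+z'^+=Q_j.$$

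*First move.* The clique $K$ is loose in $Q_j$. Apply Lemma 5 in $Q_j$ with $(u,v)=(z',b')$, obtaining a clique $K'$ with a common neighbor $c$. Twins in $Q_j$ remain twins in $Q_i$, so $K'$ is loose in $Q_i$. Fix any $x\in K'$. Then
$$xc\in E,\qquad c^+\in Q_j\subseteq P_i,\qquad c\in I(x,z').$$

*Second move.* Apply Lemma 5 to $K'$ in $Q_i$ with $(u,v)=(z,b)$. This gives a clique $K''$ of size $r$, loose in $Q_i$, with a common neighbor $w$ such that
$$w^+\in Q_i,\qquad z\in I(w,b),\qquad w\in I(x,z).$$

By Lemma 7, $x$ and $z$ are unlinked in $P_i$. Observation 3(c) therefore shows that $w$ is free in $P_i$. Applied to the edges $za$ and $xc$, it also gives
$$D:=d(x,z)=d(x,a)=d(c,z).$$

*Claim: $z\in I(w,a)$.* Suppose not. Since $za$ is an edge, $d(w,a)\le d(w,z)$. Thus $d(x,w)+d(w,a)\le D$, and so
$$w\in I(a,x).$$

We also have $d(w,c)\le d(w,x)$. Otherwise $x\in I(w,c)$, and (R1) would put $x^+$ in $Q_i$, although $x$ is free there. Consequently,
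$$d(a,w)+d(w,c)\le d(z,w)+d(w,x)=D.$$
Since $a^+,c^+\in P_i$ and $w$ is free in $P_i$, we have $w\notin I(a,c)$. Hence $d(a,c)\le D-1$. Together with $d(z,c)=D$, this gives
$$a\in I(z,c).$$

Now consider the closed set $P_j+w^-$. It contains $a^+$, $b^-$, and $w^-$. It therefore contains, in turn:

1. $x^-$, by (R2), since $w\in I(a,x)$;
2. $z^-$, by (R1), since $z\in I(w,b)$;
3. $c^+$, by (R2), since $a\in I(z,c)$;
4. $z'^+$, by (R2), since $c\in I(x,z')$.

Thus $w^-\to_{P_j}z'^+$. But $w$ is free in $P_i$, hence in $Q_j$. This contradicts Lemma 7 for mistake $j$ and proves the claim.

By the claim and (R1), $w^+\to_{P_i}z^+$. As $w^+\in Q_i$, we obtain $P_i+w^+=Q_i$. By Lemma 7, $w$ is unlinked in $P_i$ from every node of $K''$. So $K''\cup\{w\}$ is a loose clique of size $r+1$ in $P_i$. ∎

**Proof of Theorem 6.**

*Mistake bound.* Every literal in the maintained set $P$ is true, and every observed node is decided. Hence Step 2 selects only new nodes, and Step 3 makes no mistakes. The total number of mistakes is at most $m+2$. If $m\le2$, this is at most $\omega(G)+3$.

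Assume $m\ge3$. Start with the empty clique in $Q_m$ and process $i=m,\dots,1$. If $s_i$ occurs at an earlier index, Lemma 8 increases the size of the loose clique by one in passing from $Q_i$ to $P_i$. Otherwise keep the current clique. Observation 3(a) then lets us pass to $Q_{i-1}$.

At most two indices are the first occurrence of their sign. Thus $Q_0$ has a loose clique of size at least $m-2\ge1$. Lemma 5, applied to the cut-edge from Step 1, produces a clique of size at least $m-1$ in $G$. Therefore $m+2\le\omega(G)+3$.

*Runtime.* Compute all distances in $O(n^3)$ time, so that interval membership takes constant time. Maintain $P$ and the $2n$ sets $P+\ell$, together with their sizes. Each set only grows during the execution, and receives at most $2n$ literals. When a literal enters a set, inspect the $O(n^2)$ instances of (R1) and (R2) in which it is a premise. The total work is $O(n^4)$. Each greedy choice takes $O(n)$ additional time. ∎

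## Appendix C. Proof of the lower bound

### C.1 The graph and its labelings

Let $k=\omega-1\ge1$. Take the complete ternary rooted tree of depth four, and call its vertices *types*. Write $|p|$ for the depth of $p$, and $p\wedge p'$ for the lowest common ancestor. Every type counts as its own ancestor and descendant. Two types are *comparable* if one is an ancestor of the other.

A *chain* is a set of pairwise comparable types containing the root and a type of depth one. We arrange comparable types on a line by listing their depths in the order
$$1,\ 3,\ 4,\ 2,\ 0. \tag{1}$$
The words *between*, *consecutive*, and *monotone* refer to this order.

**An auxiliary graph.** Let $L>9$ be the number of chains. Put $\lambda(p)=L^{2|p|}$, and extend $\lambda$ additively to sets. The weighted graph $\Gamma$ has the chains as vertices and two kinds of edges.

- A *step* joins chains $C$ and $C\cup\{p\}$, where $p\notin C$. Its length is $\lambda(p)$.
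- A *switch* joins $S\cup\{l\}$ and $S\cup\{r\}$. Here $l,r$ are incomparable, and $S$ is a chain of common ancestors of $l,r$ containing the *pivot* $q=l\wedge r$. Its length is $\lambda(l)+\lambda(r)-L^{2|q|+1}$.

All lengths are positive multiples of $L$. The graph $\Gamma$ has three components, one for each type of depth one.

**The graph $G$.** For each chain $C$, create a *junction* $J_C$. It has one node for each non-leaf type in $C$. If $C$ contains a leaf, it also has a clique of $k$ nodes of that type, with indices $1,\dots,k$. Join any two nodes of $J_C$ whose types are consecutive in $C$.

For each edge $CC'$ of $\Gamma$ and each type $p\in C\cap C'$, connect corresponding nodes of type $p$ in $J_C$ and $J_{C'}$ by a new path, called a *wire*. For a leaf type, use one wire per index. A wire has the length of $CC'$, with one exception: on a switch, every wire whose type is not the pivot has one extra edge. Call these wires *lengthened*. Inner nodes of a wire inherit its type and index.

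Finally, each of the three components has a unique junction whose chain has two elements. Identify the root-type nodes of these three junctions. This gives a connected, unweighted graph $G$ consisting of three *parts* that share one node.

No wire edge lies in a triangle. A largest clique in a junction consists of a leaf clique and one neighboring node. Hence $\omega(G)=k+1=\omega$.

**The labelings.** For a sign $\varepsilon$, a leaf $\xi$, and $\tau\in\{+,-\}^k$, define $y_{\varepsilon,\xi,\tau}$ as follows:

- a node of type $p\ne\xi$ has label $\varepsilon(-1)^{|p\wedge\xi|}$;
- a node of type $\xi$ and index $t$ has label $\tau_t$.

For $\varepsilon=+$, the ancestors of a leaf $\zeta$ receive the following labels in order (1).

| Depth of $\zeta\wedge\xi$ | Depth 1 | Depth 3 | Depth 4 | Depth 2 | Depth 0 |
|---|---|---|---|---|---|
| 0 | + | + | + | + | + |
| 1 | − | − | − | − | + |
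| 2 | − | + | + | + | + |
| 3 | − | − | − | + | + |
| 4 | − | − | $\tau_t$ | + | + |

Thus, for either $\varepsilon$, the label changes at most once along a strictly monotone sequence of pairwise comparable types.

### C.2 Shortest paths

A *route* is a shortest path in $\Gamma$. An edge of $\Gamma$ *toggles* the types that it inserts or deletes.

**Lemma 11.** *Let $C,C'$ be chains in the same component of $\Gamma$.*

*(a) If $C\cup C'$ is a chain, the routes from $C$ to $C'$ are exactly the sequences of steps that toggle each member of $C\triangle C'$ once, in any order, and toggle nothing else.*

*(b) Otherwise, let $q$ be the lowest common ancestor of the deepest members of $C$ and $C'$. The routes are exactly the following paths: a route from $C$ to $S\cup\{l\}$, a switch to $S\cup\{r\}$, and a route from there to $C'$. Here $l\in C$ and $r\in C'$ are any types deeper than $q$, and $S$ is any set of ancestors of $q$ with*
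$$(C\cap C')\cup\{q\}\subseteq S\subseteq C\cup C'\cup\{q\}. \tag{2}$$
*The routes before and after the switch are of the kind described in (a).*

**Proof.** The length of a path in $\Gamma$ is the total $\lambda$-weight of its toggles, minus a discount $L^{2|q|+1}$ for each switch with pivot $q$. Deleting $C\setminus C'$ and then inserting $C'\setminus C$ gives length $\lambda(C\triangle C')$. No path without switches is shorter.

Suppose a route contains a switch, and choose one whose pivot $q_0$ is deepest. A route has fewer than $L$ edges, so its total discount is less than $L^{2|q_0|+2}$. If some type deeper than $q_0$ were toggled more than once, the total toggle weight would be at least $\lambda(C\triangle C')+2L^{2|q_0|+2}$. The path would then not be shortest.

The chosen switch therefore deletes a type $l\in C$ and inserts a type $r\in C'$. These types are incomparable, so $C\cup C'$ is not a chain. This proves (a). In case (b), it also shows that $q_0=q$.

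Write the switch as going from $S\cup\{l\}$ to $S\cup\{r\}$. Both $C\cup S$ and $C'\cup S$ are chains, so (a) applies before and after the switch. Any path of this form has length
$$\lambda(C\triangle C')+2\lambda\big(S\setminus(C\cup C')\big)+2\lambda\big((C\cap C')\setminus S\big)-L^{2|q|+1}.$$
This is independent of $l$ and $r$. Subject to $q\in S$, it is minimized exactly by the sets in (2). Since $2\lambda(q)<L^{2|q|+1}$, the minimum is less than $\lambda(C\triangle C')$. So every route in case (b) contains a switch, and (b) follows. ∎

**Lemma 12.** *Every labeling $y_{\varepsilon,\xi,\tau}$ is a convex bipartition of $G$.*

**Proof.** All cut-edges are junction edges in the part containing the type $\xi$. If a shortest path contained two cut-edges, so would a subpath whose ends are junction nodes of that part. It therefore suffices to consider a shortest path from a node of type $p$ in $J_C$ to a node of type $p'$ in $J_{C'}$, within one part.

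Such a path traverses wires completely, so it projects to a walk in $\Gamma$. Its length is the length of that walk plus its *cost*, the number of junction edges and lengthened wires that it uses.

Any route can be followed at cost at most $9$: move to the root type in $J_C$, follow root-type wires, and move to the target in $J_{C'}$. All lengths in $\Gamma$ are multiples of $L>9$. Hence a shortest path projects to a route and has minimum cost among paths that do so.

The *trace* of a path lists $p$, followed by the type reached after each junction edge. The label is constant on the segment represented by each entry. The number of junction edges is the number of entries minus one.

*Case 1: $C\cup C'$ is a chain.* If $p=p'$, we can keep this type throughout and change the index at most once. The minimum cost is at most one, so there is at most one cut-edge.

Otherwise, let $\Sigma$ consist of $p,p'$ and the members of $C\cap C'$ between them. Every chain on a route contains $C\cap C'$, so no junction edge jumps over one of these types. Every trace therefore contains $\Sigma$.

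By Lemma 11(a), some route passes through the chain $(C\cap C')\cup\{p,p'\}$. Keep type $p$ until that junction, walk to type $p'$ inside it, and keep $p'$ afterward. This costs $|\Sigma|-1$. The trace of a shortest path thus lists $\Sigma$ without repetitions or jumps. It is strictly monotone, so the label changes at most once.

*Setup for the remaining cases.* Suppose $C\cup C'$ is not a chain, and let $q$ be as in Lemma 11(b). Replace all types deeper than $q$ by one symbol $*$. According to the depth of $q$, order (1) becomes
$$(\mathbf 1,*,0),\qquad (1,*,\mathbf 2,0),\qquad\text{or}\qquad(1,\mathbf 3,*,2,0),$$
with $q$ in bold. In each case, $q$ is next to $*$, and at most one type lies on the other side of $q$.

Call $*$ and the members of $C\cap C'$ *permanent*. By Lemma 11(b), every chain on a route contains every permanent symbol. A trace cannot jump over such a symbol.

*Case 2: both $p$ and $p'$ are deeper than $q$.* Choosing $l=p$ and $r=p'$ gives a path with trace $p,q,p'$ and cost two. Every path crosses the switch on a wire whose type is an ancestor of $q$, so it uses at least two junction edges. It pays one more unless that wire has type $q$. Hence every shortest path has trace $p,q,p'$.

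The types $p,p'$ descend from different children of $q$, and $\xi$ descends from at most one of these children. So at least one of $p,p'$ has the same label as $q$. The label changes at most once.

*Case 3: at most one of $p,p'$ is deeper than $q$.* Regard $p,p'$ and all trace entries as symbols. Let $\Sigma$ consist of $p,p'$, the permanent symbols between them, and $q$ if it lies between them.

Choose the route whose set $S$ consists of $C\cap C'$, $q$, and those of $p,p'$ that are not $*$. Take $l=p$ if $p$ is deeper than $q$, and $r=p'$ if $p'$ is deeper than $q$. Keep type $p$ until the switch. Walk through $\Sigma$ in order, using the two junctions at the ends of the switch, and then keep type $p'$. Cross the switch at $q$ if $q\in\Sigma$, and otherwise at any member of $\Sigma\setminus\{*\}$. The cost is
$$|\Sigma|-1\ \text{ if }q\in\Sigma,\qquad |\Sigma|\ \text{ if }q\notin\Sigma. \tag{3}$$

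Suppose $q\in\Sigma$. Every trace contains $\Sigma\setminus\{q\}$. A path that avoids $q$ uses a lengthened wire. By (3), the trace of a shortest path lists either $\Sigma$ or $\Sigma\setminus\{q\}$ without repetitions.

Suppose $q\notin\Sigma$. Every trace contains $\Sigma$, and $p,p'$ lie on the same side of $q$. A trace that visits $q$ has at least $|\Sigma|+2$ entries:

- If $p,p'$ lie on the side away from $*$, then $p=p'$ and $|\Sigma|=1$. The trace has at least three entries.
- Otherwise, the trace contains $*$ both before and after $q$. The entry $q$ and a second $*$ are additional to $\Sigma$.

Such a path costs more than (3). A shortest path therefore avoids $q$ and uses a lengthened wire. By (3), its trace lists $\Sigma$ without repetitions.

In both situations, the trace runs from one end of $\Sigma$ to the other, stays in $\Sigma$, and repeats no symbol. It can jump over no member of $\Sigma$ except possibly $q$. It cannot both visit an interior symbol $q$ and jump over it, because this would repeat a neighbor of $q$. So the trace is strictly monotone. It contains $*$ at most once, so its types are pairwise comparable. The label again changes at most once. ∎

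### C.3 The adversary

**Proof of Theorem 9.** Fix a deterministic learner. After the first trial, the adversary maintains a sign $\varepsilon$, a type $q$, and at least two *live* children of $q$. A leaf is live if it descends from a live child. The invariant is that all answers agree with $y_{\varepsilon,\xi,\tau}$ for every live leaf $\xi$ and every $\tau$.

Suppose the first selected node has type $p$. The adversary chooses $\varepsilon$ opposite to the prediction and answers $\varepsilon$. It lets $q$ be the root and declares live the children that are not ancestors of $p$. This forces one mistake and establishes the invariant.

While $|q|\le2$, suppose a node of type $p$ is selected. If $p$ does not descend from a live child, all remaining labelings agree on that node, and the adversary gives their common answer. Eventually the learner must select a type $p$ descending from a live child $c$. There are two possibilities.

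- If the prediction is $\varepsilon(-1)^{|q|+1}$, the adversary answers $\varepsilon(-1)^{|q|}$. It replaces $q$ by a live child other than $c$, and declares all three children of the new $q$ live.
- If the prediction is $\varepsilon(-1)^{|q|}$, the adversary answers $\varepsilon(-1)^{|q|+1}$. It replaces $q$ by $c$, and declares live the children of $c$ that are not ancestors of $p$. There are at least two.

For every new live leaf $\xi$, the type $p\wedge\xi$ is the old $q$ in the first case and $c$ in the second. The new live leaves were also live before. So the invariant is preserved, the learner errs, and $|q|$ increases by one.

When $|q|=3$, the learner has made at least four mistakes. The adversary now fixes a live leaf $\xi$. All choices of $\tau$ are still consistent, so no node of type $\xi$ has been selected. For each index $t$, when a node of type $\xi$ and index $t$ is first selected, the adversary sets $\tau_t$ opposite to the prediction. All other answers follow $y_{\varepsilon,\xi,\tau}$. This forces $k$ further mistakes.

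By Lemma 12, the resulting labeling is a convex bipartition. The learner makes at least $4+k=\omega+3$ mistakes on it. ∎
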